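# The Split Closure of Equal-Capacity Plant Location and of Totally Unimodular Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Leung and Magnanti introduced the residual capacity inequalities for plant location with a common plant capacity K. They asked for separation methods and for extensions to other fixed charge problems. We address both questions for mixed-integer programs Ax + KBy ≤ b in which [A B] is totally unimodular and b and y are integer. The class contains plant location with divisible demand and single-commodity network design with a common capacity.

The first part of the paper shows that the residual capacity inequalities, suitably extended, describe the entire split closure of such a program. We then show that for every fixed K one can separate and optimize over this closure exactly in polynomial time. For network models with K and k fixed, we also find a violated valid inequality in polynomial time whenever a k-row cut is violated.

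When K is part of the input, separation is strongly NP-hard, even for plant location with unit demands. The exponent of our running time for the split closure is linear in K, and under the Exponential Time Hypothesis it cannot be sublinear.

## 1 Introduction

A family of facets becomes useful in a cutting plane method once its violated members can be found. The residual capacity inequalities of Leung and Magnanti [1986] are indexed by a set of customers and a set of plants. They are easy to separate when one of the two sets is given. As far as we know, the complexity of choosing both sets has remained open.

These inequalities are early examples of split cuts, also known as mixed-integer rounding cuts. Separating split cuts is NP-hard in general. Many capacitated models, however, are network flow problems except that capacity is bought in batches of K units. Our goal is to determine what this structure implies for cutting planes.

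We consider programs with constraints Ax + KBy ≤ b, where [A B] is totally unimodular, b is integer, x is continuous and y is integer. After scaling, these are exactly the mixed-integer programs with a totally unimodular matrix and a righthand side with denominator K. They are NP-hard already for K = 3, where plant location contains exact cover by 3-sets. We obtain four results.

1. Every split cut is implied by the original constraints and the residual capacity inequalities (Theorem 1). In particular, the family of Leung and Magnanti gives precisely the split closure of the weak formulation of equal-capacity plant location.
2. For every fixed K, separation and optimization over the split closure take deterministic polynomial time (Theorem 3).
3. For network models with K and k fixed, a point that violates a cut derived from k integer combinations of the rows can be cut off in polynomial time (Theorem 8).
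4. For variable K, separating the residual capacity inequalities is strongly NP-hard. Under the Exponential Time Hypothesis, the exponent in Theorem 3 is optimal up to a constant factor (Theorem 9).

The algorithms rest on a feature of the inequalities themselves. In a network, a violated inequality corresponds to a cut of weight less than K with a suitable demand modulo K. Conversely, every cut of weight less than one whose demand is not a multiple of K gives a violated inequality. So either we succeed at once, or the cuts of weight less than one do not affect residues. In the second case, only polynomially many kinds of cuts need to be examined.

The remaining sections proceed as follows.

Section Two reviews earlier work. Section Three states the model and two examples. Section Four describes the split closure.

Section Five gives the separation algorithm, first for networks and then for all totally unimodular matrices. Section Six treats cuts from several rows.

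Section Seven proves the lower bounds, and Section Eight lists some open questions.

## 2 Literature Review

### 2.1 Residual capacity inequalities

Leung and Magnanti [1986] determined when the residual capacity inequalities define facets. Aardal, Pochet and Wolsey [1995] studied further families for plant location. Magnanti, Mirchandani and Vachani [1993] showed that residual capacity inequalities describe the convex hull for a single arc of a network loading problem. Atamtürk and Rajan [2002] separated them there in linear time, which in plant location corresponds to fixing the set of plants. Atamtürk [2002] described the single-commodity polyhedron of one fixed cut of a network.

Li [2015] used the same inequalities, as rectangle constraints, for capacitated k-median. His rounding procedure tests them only for particular sets of plants.

### 2.2 Split cuts

Split cuts are due to Cook, Kannan and Schrijver [1990] and, in an equivalent form, to Nemhauser and Wolsey [1990]. Caprara and Letchford [2003] proved that their separation is NP-hard. Recent work of Bhardwaj and Narayanan [2026] bounds the number of rounds needed for a pure integer program. Our concern is the cost of carrying out one round.

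Conforti, Di Summa, Eisenbrand and Wolsey [2009] studied mixed-integer programs with totally unimodular matrices. The closest precedent for our first two results is by Lindner and Masing [2023]. They described the split closure of the periodic timetabling polytope by inequalities on the cycles of a graph, and separated these in pseudopolynomial time. Their setting corresponds to the graphic case of Section 5.3. Flow models lead to cuts in place of cycles, and Theorem 9 shows that they behave differently.

### 2.3 Cuts with a prescribed residue

For K = 2, our network problem is the minimum odd cut problem of Padberg and Rao [1982]. Nägele, Sudakov and Zenklusen [2019] minimize a submodular function under a congruence whose modulus is a fixed prime power. For such K, their theorem also yields the network case of Theorem 3, once Theorem 1 is known.

For an arbitrary fixed modulus, Nägele and Zenklusen [2020] gave a randomized approximation scheme for undirected cuts. They also obtained structural results on near-minimum cuts with a prescribed residue, to which our Proposition 4 is related. Its uncrossing step is that of Chandrasekaran and Chekuri [2022], which Beideman, Chandrasekaran and Wang [2023] applied to near-minimum cuts.

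The use of Seymour's decomposition for congruence constraints follows Artmann, Weismantel and Zenklusen [2017], who treated the modulus two.

## 3 The Model

### 3.1 Terminology

Let K ≥ 2 be an integer, let [A B] be a totally unimodular matrix with m rows, and let b be an integer vector. We study

$$Ax+KBy\le b,\qquad y\ \text{integer}. \tag{MIP}$$

Let P be its LP-relaxation, and let $s=b-Ax-KBy$ be the vector of slacks. An inequality is a *split cut* if, for some integer $(\pi,\pi_0)$, it is valid for both $P\cap\{\pi y\le\pi_0\}$ and $P\cap\{\pi y\ge\pi_0+1\}$. The *split closure* is the set of points of P that satisfy all split cuts.

A subspace $V\subseteq\mathbf R^E$ is *regular* if every nonzero vector of minimal support is a multiple of a 0, ±1 vector. These 0, ±1 vectors are its *circuits*. We use three standard facts, due to Tutte and Camion (see Schrijver [1986] and Oxley [2011]).

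- **(R1)** The null space of a totally unimodular matrix is regular.
- **(R2)** Every integer vector of V is a sum of circuits whose nonzero entries agree with it in sign. Such a sum, with at most |E| distinct circuits, can be found in polynomial time.
- **(R3)** The supports of the circuits define a regular, and hence binary, matroid. Two regular spaces with the same matroid differ only by sign changes of coordinates.

The integer combinations of rows that eliminate x form the lattice

$$\Lambda=\{z\in\mathbf Z^m: zA=0\}.$$

By (R1), it spans a regular space, whose circuits we call the circuits of Λ. The *residue* of $z\in\mathbf Z^m$ is $\gamma(z)=zb \bmod K$. We write $z=z^+-z^-$ for the decomposition into positive and negative parts.

For a set X of nodes of a digraph, let $\delta_X$ be +1 on the arcs leaving X, −1 on the arcs entering X, and 0 elsewhere. We call (MIP) a *network model* if its rows are the arcs of a given digraph G and Λ consists of the integer potential differences $z_{uv}=p_u-p_v$. Decomposing p into level sets shows that every circuit then has the form $\delta_X$.

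### 3.2 Two examples

**Plant location.** Let customer i have positive integer demand $d_i$, and let $w_{ij}=d_ix_{ij}$ be the amount supplied to it by plant j. The weak formulation is

$$\sum_j w_{ij}\le d_i,\qquad \sum_i w_{ij}\le Ky_j,\qquad w_{ij}\ge0,\qquad Ky_j\le K. \tag{PL}$$

Here [A B] is a bipartite incidence matrix extended by signed unit columns and rows, so it is totally unimodular. The digraph G has a node for each customer, a node for each plant, and a root 0. Its arcs are:

- $(i,j)$, whose slack is $w_{ij}$;
- $(i,0)$, whose slack is the unmet demand of customer i;
- $(0,j)$, whose slack is the unused capacity of plant j.

The rows $Ky_j\le K$ are pendant arcs of residue zero, and play no role.

**Network design.** Consider flow conservation equations with integer supplies, the constraints $0\le x_a\le Ky_a$, and integer bounds on y. This is also a network model. To obtain G, subdivide each arc a into two arcs with slacks $x_a$ and $Ky_a-x_a$. Join each original node to a root by a path of two arcs, one for each half of its conservation equation. The bounds on y are again pendant arcs.

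## 4 A Description of the Split Closure

For $z\in\Lambda$ with residue $r\in\{1,\dots,K-1\}$, consider the inequality

$$\frac{z^+s}{r}+\frac{z^-s}{K-r}\ \ge\ 1. \tag{1}$$

We call it the *residual capacity inequality* of z. The vectors z and −z give the same inequality.

To explain the name, take $z=\delta_{I\cup J}$ in (PL), for a set I of customers and a set J of plants. Write the demand of I as $D=qK+r$. Let $w(I,J)$ be the supply from J to I, and let $y(J)=\sum_{j\in J}y_j$. Then $z^+s=D-w(I,J)$ and $z^-s=Ky(J)-w(I,J)$, so (1) becomes

$$w(I,J)-r\,y(J)\ \le\ (K-r)q\ =\ D-r\lceil D/K\rceil. \tag{RC}$$

This is the inequality of Leung and Magnanti.

### 4.1 Why the inequalities are split cuts

Write $zb=qK+r$, so that $zs=r+K(q-zBy)$. If $zBy\le q$, then $z^+s\ge r$. If $zBy\ge q+1$, then $z^-s\ge K-r$. Thus (1) is a split cut.

### 4.2 Are any other split cuts needed?

**Theorem 1** *The split closure of (MIP) is the set of points of P that satisfy (1) for every circuit z of Λ with nonzero residue.*

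**Proof.** One inclusion was shown in Section 4.1. For the other, let $(\bar x,\bar y)\in P$, with slack vector $\bar s$, satisfy (1) for all such circuits.

*Claim 1: The point satisfies (1) for every $z\in\Lambda$ with nonzero residue.*

*Proof of Claim 1:* For a residue ρ, let $Q_\rho$ be the convex hull of the points $(a,c)\ge0$ with $a-c\equiv\rho\pmod K$. Then $Q_0$ is the nonnegative quadrant. For ρ ≠ 0, the set $Q_\rho$ is the part of the quadrant in which $a/\rho+c/(K-\rho)\ge1$. The definition also gives $Q_\rho+Q_\sigma\subseteq Q_{\rho+\sigma}$.

By assumption, $(g^+\bar s,g^-\bar s)\in Q_{\gamma(g)}$ for every circuit g. Summing over a decomposition of z as in (R2) gives $(z^+\bar s,z^-\bar s)\in Q_{\gamma(z)}$, as required.

*Claim 2: The point satisfies every split cut.*

*Proof of Claim 2:* We need only consider a split with $\pi\bar y=\pi_0+\theta$ and $0<\theta<1$. We use the usual membership linear program (see Bonami [2012]) in the form

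$$\max\Big\{\pi v:\ -\frac{\bar s}{\theta}\le Au+Bv\le\frac{\bar s}{1-\theta}\Big\}. \tag{2}$$

Suppose that its value is at least K. Since zero is feasible, some feasible $(u,v)$ has $\pi v=K$. The points

$$(\bar x,\bar y)-\theta\,(u,v/K)\qquad\text{and}\qquad(\bar x,\bar y)+(1-\theta)(u,v/K)$$

lie in P and have $\pi y=\pi_0$ and $\pi y=\pi_0+1$, respectively. Our point lies between them, so it satisfies every cut from this split.

It remains to show that a finite value of (2) is at least K. By total unimodularity, the dual has an integer optimum. The value is therefore

$$\frac{a}{1-\theta}+\frac{c}{\theta},\qquad a=z^+\bar s,\quad c=z^-\bar s,$$

for some $z\in\Lambda$ with $zB=\pi$. Put $r=zb-K\pi_0$, so that $a-c=r-K\theta$.

If $r\le0$, then $c\ge K\theta$. If $r\ge K$, then $a\ge K(1-\theta)$. In both cases the value is at least K. Otherwise r is the residue of z, and substituting $a=c+r-K\theta$ gives

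$$\theta a+(1-\theta)c-K\theta(1-\theta)\;=\;c-\theta(K-r)\;=\;\frac{(K-r)a+rc-r(K-r)}{K}.$$

The last expression is nonnegative by Claim 1. Dividing by $\theta(1-\theta)$ completes the proof. ∎

**Corollary 2** *The split closure of (PL) is described by (PL) and the inequalities (RC).*

The inequalities $x_{ij}\le y_j$ of the strong formulation hold on this closure. They are instances of (RC) when $d_i<K$, and follow from (PL) otherwise.

## 5 Separation for a Fixed Capacity

**Theorem 3** *Given (MIP) and a rational point of P, one can find a violated residual capacity inequality, or conclude that the point lies in the split closure, in deterministic time $(mK)^{O(K)}$ times a polynomial in the input length. Linear optimization over the split closure is possible within the same bound.*

Fix a point with slack vector $\bar s$, and put $\|z\|=\sum_e\bar s_e|z_e|$. Call $z\in\Lambda$ *violated* if it has nonzero residue and (1) fails. It suffices to find any violated vector. By the proof of Claim 1, its decomposition (R2) then contains a violated circuit.

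We treat each $r\in\{1,\dots,K-1\}$ in turn. For $z\in\mathbf Z^m$, define

$$F(z)=\frac{z^+\bar s}{r}+\frac{z^-\bar s}{K-r}.$$

This function is subadditive, and it is additive on vectors with disjoint supports. Since the denominators in (1) lie between 1 and K − 1, we have

$$\|z\|\le(K-1)F(z), \tag{3}$$

$$\text{every } z\in\Lambda \text{ with } \gamma(z)\ne0 \text{ and } \|z\|<1 \text{ is violated.} \tag{4}$$

### 5.1 Traces of cuts

Consider a graph with node set N and nonnegative edge weights. Let $\omega(X)$ be the weight of the edges with exactly one end in X. For disjoint X and Y, let $\omega(X,Y)$ be the weight of the edges between them. Recall the identity

$$\omega(X\cup Y)+\omega(X\cap Y)=\omega(X)+\omega(Y)-2\,\omega(X\setminus Y,\,Y\setminus X). \tag{5}$$

Two nodes are in the same *class* if no set X with $\omega(X)<1$ contains exactly one of them. This is an equivalence relation. A set X *divides* a class if it contains some, but not all, of its nodes. The *trace* of X is the intersection of X with the union of the classes that it divides.

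For disjoint S and T, let $X(S,T)$ be the largest minimizer of $\omega(X)$ subject to $S\subseteq X\subseteq N\setminus T$. It is unique by (5), and one minimum cut computation finds it.

There may be exponentially many cuts of bounded weight. The next proposition shows that they have only polynomially many traces.

**Proposition 4** *Every set U has the same trace as some $X(S,T)$ with $|S|,|T|\le2\omega(U)$.*

**Proof.** For $S\subseteq U$, let $\operatorname{cl}(S)$ be the smallest minimizer of $\omega(X)$ subject to $S\subseteq X\subseteq U$. For $C\subseteq U$ we have $\omega(\operatorname{cl}(S)\cup C)\ge\omega(\operatorname{cl}(S))$, so (5) gives

$$\omega(\operatorname{cl}(S)\cap C)\le\omega(C). \tag{6}$$

Call $v\in U$ *heavy* if every set X with $v\in X\subseteq U$ has $\omega(X)\ge1$. Let R be the set of heavy nodes and put $U^*=\operatorname{cl}(R)$. Choose an inclusionwise minimal $S=\{u_1,\dots,u_p\}\subseteq R$ with $\operatorname{cl}(S)=U^*$.

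*Claim 1: $p\le2\omega(U)$.*

*Proof of Claim 1:* Put $U_i=\operatorname{cl}(S\setminus\{u_i\})$. Then $u_i\notin U_i$, for otherwise $U_i=\operatorname{cl}(S)$, contrary to the choice of S. Let $Y_i$ consist of the nodes of U that are missing from $U_i$ and from no other $U_j$. It contains the heavy node $u_i$, so $\omega(Y_i)\ge1$.

Let $Z_j$ consist of the nodes of U missing from none of $U_1,\dots,U_j$. Let $W_j$ consist of those missing from at most one of them. Thus $Z_0=W_0=U$.

Apply (5) to $X=W_{j-1}\cap U_j$ and $Y=Z_{j-1}$. Their union is $W_j$ and their intersection is $Z_j$. Moreover, $X\setminus Y\supseteq Y_i$ for $i<j$, and $Y\setminus X\supseteq Y_j$. Since $\omega(X)\le\omega(W_{j-1})$ by (6), we obtain

$$\omega(W_j)+\omega(Z_j)+2\sum_{i<j}\omega(Y_i,Y_j)\le\omega(W_{j-1})+\omega(Z_{j-1}).$$

The sets $Y_i$ partition $W_p\setminus Z_p$. Summing over j therefore gives

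$$p\le\sum_i\omega(Y_i)\le\omega(W_p)+\omega(Z_p)+2\sum_{i<j}\omega(Y_i,Y_j)\le2\omega(U).$$

*Claim 2: $U^*$ and U have the same trace.*

*Proof of Claim 2:* If U divides a class, then the nodes of that class in U are heavy, so they lie in $U^*$. A class disjoint from U is disjoint from $U^*$.

Suppose that $U^*$ divides a class contained in U. A node of this class outside $U^*$ is not heavy, so it lies in some $C\subseteq U$ with $\omega(C)<1$. The set C contains the whole class. Then $U^*\cap C$ divides the class, and has weight less than one by (6). This contradicts the definition of a class.

Now apply both claims to $N\setminus U^*$, whose weight is at most $\omega(U)$, and take complements. We obtain $T\subseteq N\setminus U^*$ with $|T|\le2\omega(U)$ such that the largest minimizer of ω over $U^*\subseteq X\subseteq N\setminus T$ has the trace of U.

This minimizer is $X(S,T)$. Indeed, suppose that $S\subseteq X\subseteq N\setminus T$ and X does not contain $U^*$. Then $\omega(X\cap U^*)>\omega(U^*)$, because $U^*=\operatorname{cl}(S)$. Hence $\omega(X\cup U^*)<\omega(X)$ by (5), and X is not a minimizer. ∎

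### 5.2 Network models

Consider a digraph with n nodes. Each arc has a nonnegative weight, a residue modulo K, and two nonnegative costs, charged when it leaves and when it enters a set X. Let $\gamma(X)$ be the total residue of the leaving arcs minus that of the entering arcs. This function is additive on disjoint sets, and $\gamma(N)=0$. A *prescription* fixes the values of $\delta_X$ on some arcs.

**Proposition 5** *With $(n+1)^{O(K)}$ minimum cut computations, one can do one of the following.*

*(i) Find a set X with $\omega(X)<1$ and $\gamma(X)\ne0$.*

*(ii) For a given prescription and residue, find a set that has both and costs no more than any set of weight less than K that has both, whenever a set of the latter kind exists.*

**Proof.** Compute a cut tree for the weights, ignoring directions (Gomory and Hu [1961]). The classes are the components left after deleting the tree edges of capacity less than one. If the cut of a deleted edge has nonzero residue, we have (i).

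Otherwise every class has residue zero, because its complement is a disjoint union of sides of such cuts. The residue of any set then equals the residue of its trace.

List the traces of all $X(S,T)$ with $|S|,|T|<2K$. By Proposition 4, the list includes the trace of every set of weight less than K. For each listed trace, minimize the cost over the sets that have this trace and obey the prescription.

These conditions place certain nodes inside or outside X, and require certain groups of nodes to stay together. The minimization is thus a directed minimum cut problem. All its feasible sets have the same residue. The cheapest set found with the given residue satisfies (ii). ∎

For a network model, give arc e the weight $\bar s_e$, the residue $b_e \bmod K$, and the costs $\bar s_e/r$ and $\bar s_e/(K-r)$. Outcome (i) gives a violated vector by (4). By (3), outcome (ii) gives one whenever a violated circuit of residue r exists. This completes the separation algorithm for plant location and network design.

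### 5.3 General totally unimodular matrices

We use the following form of Seymour's decomposition theorem. A *cycle* of a binary matroid is a disjoint union of circuits, possibly empty. Cycles are closed under symmetric difference.

**Theorem 6 (Seymour [1980]; Dinitz and Kortsarz [2014])** *Given a regular matroid M on E, one can construct in polynomial time a tree, with a matroid $M_t$ on a set $E_t$ at each node t, having these properties.*

1. *Each $M_t$ is graphic, cographic, or obtained from the rank-five matroid $R_{10}$ by deleting elements and adding parallel elements.*
2. *Nonadjacent nodes share no element. Adjacent nodes share nothing, or one element that is a loop in neither, or a three-element circuit of both.*
3. *E consists of the unshared elements. The cycles of M are the sets $E\cap\bigcup_tC_t$, where the $C_t$ are cycles of the $M_t$ that agree on shared elements.*

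Apply this theorem to the matroid of Λ, so that E is the set of rows. We need a signed version, whose proof is in Appendix A.

**Proposition 7** *One can compute in polynomial time regular spaces $V_t$ with matroids $M_t$ such that the following hold.*

*(i) If integer vectors $z^t\in V_t$ agree on shared elements, then their entries on E form a vector of Λ.*

*(ii) Every circuit of Λ arises in this way from vectors $z^t$ that are circuits on the nodes of a subtree and zero elsewhere. Adjacent circuits in the subtree have exactly one nonzero shared entry.*

The main point of the proof below is that a whole subtree can be replaced by a few parallel elements. Parallel elements preserve each of the three types of matroid.

**Proof of Theorem 3.** Root the tree. Let $H_t$ be the set that t shares with its parent, which is empty at the root. Let $E^t$ be the set of elements of E at t and its descendants.

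Say that $\ell\in\mathbf Z^E$ *realizes* $h\in\mathbf Z^{H_t}$ if it is obtained as follows. Choose integer vectors in the spaces of t and its descendants that agree on shared elements and equal h on $H_t$. Take their entries on $E^t$, and zero elsewhere. Integer combinations of realizations realize the corresponding combinations. By Proposition 7(i), a vector that realizes zero belongs to Λ.

*The lists.* We process the nodes from the leaves upward. For each $e\in H_t$, we compute a list $L_e$ of at most 2K vectors that realize the unit vector $\chi_e$. For $e\in E$, let $L_e=\{\chi_e\}$.

At node t, replace each $e\in E_t\setminus H_t$ by parallel copies $(e,\ell)$, one for each $\ell\in L_e$. Let $\tilde V_t$ consist of the vectors on these copies and on $H_t$ that give a vector of $V_t$ when the copies of each element are summed. For an integer $u\in\tilde V_t$, define

$$\varphi(u)=\sum_{(e,\ell)}u_{e,\ell}\,\ell,\qquad c(u)=\sum_{(e,\ell)}F(u_{e,\ell}\,\ell).$$

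Then $\varphi(u)$ realizes the restriction of u to $H_t$, and $F(\varphi(u))\le c(u)$. The *type* of u is the pair consisting of this restriction and the residue $\gamma(\varphi(u))$.

We consider the type $(0,r)$ and the types $(\pm\chi_e,\rho)$, for $e\in H_t$ and all residues ρ. For each of them we perform the following task.

> If $\tilde V_t$ has a circuit of this type with cost c less than one, find an integer vector u of this type that costs no more than any such circuit. Alternatively, find a violated vector and stop.

If we find u of type $(0,r)$ with $c(u)<1$, then $\varphi(u)$ is violated and we stop. If we find u of type $(\sigma\chi_e,\rho)$, where $\sigma=\pm1$, we put $\sigma\varphi(u)$ in $L_e$.

*Claim 1: The task can be performed within the stated time bound.*

*Proof of Claim 1:* There are three cases.

If $M_t$ is graphic, then $\tilde V_t$ is the space of circulations of a digraph, in which the copies are parallel arcs. Delete the arcs of $H_t$. A circuit of the required type becomes a cycle, or a path between the two ends of e in a specified direction. Traversing a copy labelled ℓ forward costs $F(\ell)$ and adds $\gamma(\ell)$ to the residue. Traversing it backward costs $F(-\ell)$ and subtracts $\gamma(\ell)$.

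Shortest path computations on pairs (node, residue) find a cheapest walk with the required ends and residue. Its net traversal counts, together with the prescribed entries on $H_t$, give u. By subadditivity, $c(u)$ is at most the cost of the walk.

If $M_t$ is cographic, then $\tilde V_t$ is the space of potential differences of a digraph. The copies of an element are consecutive arcs of a path, and an element with no copies is contracted. Give the copy labelled ℓ the weight $\|\ell\|$, the residue $\gamma(\ell)$, and the costs $F(\ell)$ and $F(-\ell)$. Give each arc of $H_t$ weight one, residue zero and costs zero. Apply Proposition 5 with the values on $H_t$ prescribed.

In outcome (i), no arc of $H_t$ crosses X, so $\varphi(\delta_X)\in\Lambda$. This vector has nonzero residue and $\|\varphi(\delta_X)\|\le\omega(X)<1$, so it is violated by (4). Outcome (ii) performs the task, because by (3) each circuit in question is a cut of weight less than $(K-1)+1=K$.

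In the remaining case, the matroid of $\tilde V_t$ has rank at most five. Its circuits have at most six elements, and we enumerate them.

In every case, the absolute values of the entries of u sum to a polynomial in m and K. The entries of the listed vectors thus grow by at most a polynomial factor at each level of the tree. Their encoding lengths remain polynomial.

*Claim 2: If a violated circuit z of residue r exists, the algorithm finds a violated vector.*

*Proof of Claim 2:* Take the vectors $z^t$ and the subtree given by Proposition 7(ii). Let $z[t]$ agree with z on $E^t$ and be zero elsewhere. Assume that the algorithm does not stop earlier. We show by induction that, at each node t of the subtree, it finds a vector u of type $(z^t|_{H_t},\gamma(z[t]))$ with $c(u)\le F(z[t])$.

For each child $t'$ in the subtree, $z^t$ has one nonzero shared entry, say σ on e. By induction, $L_e$ contains a vector ℓ with

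$$\gamma(\sigma\ell)=\gamma(z[t']),\qquad F(\sigma\ell)\le F(z[t']).$$

Place the entry σ on the copy $(e,\ell)$. Doing so for all these children turns $z^t$ into a circuit of $\tilde V_t$. This circuit has the required type and costs at most $F(z[t])\le F(z)<1$. The task therefore returns a suitable u.

At the top node of the subtree, $z[t]=z$ and the type is $(0,r)$. The algorithm stops there with a violated vector.

Together with Theorem 1, the two claims give the separation algorithm. Theorem 1 also describes the closure by inequalities of polynomial encoding length. The statement on optimization now follows from the polynomial equivalence of separation and optimization for such polyhedra (Grötschel, Lovász and Schrijver [1988]). ∎

## 6 Cuts from Several Rows

For network models, Proposition 4 takes us beyond the split closure. A *k-row cut* is a linear inequality in the slacks that is valid for a set

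$$\{s\ge0:\ z^is\equiv z^ib\pmod K,\ \ i=1,\dots,k\},\qquad z^1,\dots,z^k\in\Lambda. \tag{7}$$

These sets are corner relaxations in the sense of Gomory [1969]. By total unimodularity, the simplex tableau rows of any k integer variables give vectors $z^i$ of this kind.

**Theorem 8** *Fix K and k. Given a network model and a rational point of P, one can in polynomial time either find a valid inequality for (MIP) that the point violates, or conclude that the point satisfies every k-row cut.*

The inequality returned need not itself be a k-row cut.

**Proof.** Use the weights $\bar s$ and the residues $\gamma(X)=\gamma(\delta_X)$. For a partition Π of the nodes, let

$$Q(\Pi)=\operatorname{conv}\{s\in\mathbf Z^m_+:\ \delta_Xs\equiv\gamma(X)\pmod K\ \text{ for all }X\in\Pi\}.$$

This polyhedron has the nonnegative orthant as its recession cone, and its vertices have entries below K. Refining Π can only make it smaller.

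It contains the slack vector of every solution of (MIP). Indeed, for fixed integer y the feasible vectors x form an integral polyhedron, and the slacks of its integer points satisfy the congruences.

Suppose that $\bar s$ violates a k-row cut, and let $p^1,\dots,p^k$ be integer potentials for the vectors $z^i$. Group the nodes by the values of these potentials modulo K. This gives a partition Π with at most $\kappa=K^k$ parts. The integer points defining $Q(\Pi)$ satisfy (7), so $\bar s\notin Q(\Pi)$.

*Claim 1: We may assume that every part has weight less than $2\kappa K$.*

*Proof of Claim 1:* Suppose that the arcs from a part X to a part Y have total weight at least K. We show that merging X and Y leaves $\bar s$ outside the polyhedron.

If not, write $\bar s$ as a convex combination of integer points for the merged partition. In each point, set the arcs from X to Y to zero. Then restore the congruences for X and Y by putting fewer than K units on one of these arcs, chosen with probability proportional to $\bar s$. The resulting average lies in $Q(\Pi)$ and is at most $\bar s$ in every coordinate. Thus $\bar s\in Q(\Pi)$, a contradiction. Repeated merging proves the claim.

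As in Proposition 5, either we find a violated residual capacity inequality, or all classes have residue zero. In the latter case, form a partition $\Pi'$ from the nonempty traces of the parts of Π and the classes that no part divides.

This partition refines Π, so $\bar s\notin Q(\Pi')$. At most κ of its parts have nonzero residue. It is determined by at most κ traces, so by Proposition 4 and Claim 1 we can list polynomially many candidates for it, each with at most κ parts of nonzero residue. It remains to separate $\bar s$ from each candidate polyhedron. By the equivalence of separation and optimization, the next claim suffices.

*Claim 2: If at most κ parts of $\Pi'$ have nonzero residue, then linear optimization over $Q(\Pi')$ takes polynomial time.*

*Proof of Claim 2:* We argue as for Steiner trees with few terminals. A negative cost makes the minimum unbounded, so let the arc costs $c_e$ be nonnegative. Contract the parts, and call the nodes of nonzero residue terminals.

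Take an optimal integer solution of minimal support. Its support is a forest, since otherwise we could shift flow around a cycle. No positive entry is a multiple of K, so every leaf is a terminal. The forest therefore consists of at most 2κ paths whose interior nodes are nonterminals of degree two.

Along each path, the signed flow has a constant residue $\rho\in\{1,\dots,K-1\}$. It costs at least $\rho c_e$ on a forward arc and $(K-\rho)c_e$ on a backward arc.

Enumerate all lists of at most 2κ triples (first node, last node, ρ) that satisfy the congruences. Route each triple on a shortest path for these lengths, and add the flows. Every result is feasible, and the cheapest is optimal. ∎

## 7 Separation When the Capacity Varies

The Exponential Time Hypothesis (ETH) states that 3-SAT cannot be solved in subexponential time. It implies that no algorithm decides whether an n-vertex graph has a k-clique in time $g(k)\,n^{o(k)}$, for any computable g (Chen, Huang, Kanj and Xia [2006]).

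**Theorem 9** *Deciding whether a point of the LP-relaxation of (PL) violates an inequality (RC) is strongly NP-complete. Under ETH, it cannot be decided in time $g(K)\,L^{o(K)}$ for any computable g, where L is the input length. Both statements hold even if all demands equal one, all demand is met, and the point satisfies $x_{ij}\le y_j$.*

**Proof.** Membership in NP is clear. Take a graph with n vertices and an integer k with $2\le k\le n$. We use the familiar fact that, once degrees are equalized, a k-clique minimizes the cut among sets of k vertices. Set

$$K=k+2,\qquad \eta=\frac1n,\qquad \varepsilon=\frac{\eta}{K\,(kn-k(k-1)+1)}.$$

Notice that $\varepsilon Kn\le\eta$. We first allow general demands.

Create a *group* for each vertex v, with two plants and one customer of demand $2K-1$. Create also a *hub* group, with $K+1$ plants and one customer of demand $K^2-1$. The plants of a group share each shipment, and the unused capacity, equally. Define the point as follows.

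- Customer v receives η from the hub, ε from the group of each neighbour of v, and the rest from its own group.
- The hub customer receives everything from the hub.
- The unused capacity is $1+\varepsilon K(n-\deg v)$ in group v, and $(k-1)\eta$ in the hub.

These quantities determine y. The total of $Ky_j$ over group v is $2K-\eta+\varepsilon K(n-\deg v)\le2K$. Over the hub it is $K^2+(k-1)\eta\le K(K+1)$. Hence $y\le1$. All demands are at least K, so $x_{ij}\le y_j$ as well.

*Claim 1: Some inequality (RC) is violated if and only if the graph has a k-clique.*

*Proof of Claim 1:* Let a and c be the weights of the arcs leaving and entering $X=I\cup J$, and put $\tau=K-r$. By (1), violation means

$$c+\frac{\tau}{K-\tau}\,a<\tau. \tag{8}$$

Every plant supplies at least $K-1$ units to the customer of its own group. If X separated the two, then $a\ge K-1$ or $c\ge K-1$, and (1) would hold. So we may assume that X is a union of groups. Since every demand is −1 modulo K, the number of these groups is τ modulo K.

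Let S be the set of vertices whose groups lie in X, and put $\sigma=|S|$. The unused capacities give $c\ge\sigma$. If X omits the hub, or if $\sigma>k$, then $\tau\le\sigma$ and (8) fails.

Now let X contain the hub and let $\sigma\le k$, so that $\tau=\sigma+1$. If β edges of the graph leave S, then $a=\varepsilon\beta$ and

$$c=\sigma+1+\eta(k-1-\sigma)+\varepsilon K\sum_{v\in S}(n-\deg v)+\varepsilon\beta.$$

For $\sigma<k$, we have $c\ge\tau$ and (8) fails.

For $\sigma=k$, we have $\tau=K-1$. Let $e(S)$ count the edges inside S, so that $\beta=\sum_{v\in S}\deg v-2e(S)$. Then

$$c+(K-1)a-\tau=-\eta+\varepsilon K\,(kn-2e(S))=\varepsilon K\,\big(k(k-1)-1-2e(S)\big).$$

This is negative exactly when S is a clique.

Next, replace each customer i by $d_i$ customers of unit demand, each with the same fractions $x_{ij}$.

*Claim 2: The replacement does not change whether a violated inequality exists.*

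*Proof of Claim 2:* Every violated inequality of the old instance gives one of the new instance. Conversely, suppose that I and J give a violated inequality after the replacement, with $|I|=qK+r$. Put $\theta=y(J)-q$, and for any set $I'$ of unit customers define

$$r'=|I'|-qK,\qquad \psi(I')=w(I',J)-r'\theta-qK.$$

When $0<r'<K$, this is the amount by which (RC) is violated for $I'$ and J. The LP constraints give

$$\psi(I')\le r'(1-\theta)\qquad\text{and}\qquad\psi(I')\le(K-r')\theta. \tag{9}$$

Since $\psi(I)>0$, these bounds imply $0<\theta<1$.

Up to a constant, ψ is additive over customers, and copies of the same customer contribute equally. So some $I'$ that contains all or none of the copies of each customer has $\psi(I')>0$. By (9), it has $0<r'<K$. It therefore gives a violated inequality of the old instance.

The final instance has size polynomial in n, and all its numerators and denominators are polynomially bounded. Since $K=k+2$, both assertions follow. ∎

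**Corollary 10** *Optimizing over (PL) with all inequalities (RC), continuous y, unit demands and equality demand constraints is NP-hard under Turing reductions. Under ETH, it cannot be done in time $g(K)\,L^{o(K)}$. This holds even for nonnegative opening costs and metric assignment costs.*

**Proof.** For arbitrary objectives, the result follows from Theorem 9 and the equivalence of separation and optimization. Raising $y_j$ to one preserves feasibility, so a negative opening cost can be replaced by zero and the plant opened afterwards. Since all demand is met, adding a constant to all assignment costs changes the objective by a constant. A large enough constant puts these costs within a factor of two of each other, which makes them metric. ∎

## 8 Conclusion

For totally unimodular models with a common capacity, the residual capacity inequalities are as strong as all split cuts together. They can be separated exactly in polynomial time for each fixed capacity. Under ETH, the degree of the polynomial must grow linearly with the capacity.

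The network algorithm examines up to about $n^{4K}$ pairs of terminal sets, and we have not tested it computationally. Using smaller terminal sets gives a natural heuristic. By the proof of Proposition 5, sets of size at most 2α succeed whenever some violated cut has weight at most α.

Our positive results use both the common capacity and total unimodularity. They do not cover plants with different capacities, or split cuts derived after the inequalities $x_{ij}\le y_j$ have been added to (PL). It would also be interesting to extend Theorem 8 from network models to all totally unimodular matrices.

## Appendix A

This appendix proves Proposition 7 of Section 5.3.

**Proof.** Choose a regular space $V_t$ for each $M_t$, using an oriented graph or the standard representation of $R_{10}$. Since a tree has no triangle, the sets that t shares with different neighbours are disjoint. We may therefore change signs so that the all-ones vector on each shared three-element circuit belongs to both spaces.

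Let $V^*\subseteq\mathbf R^E$ consist of the restrictions to E of families $z^t\in V_t$ that agree on shared elements.

*Claim 1: Every circuit C of M is the support of a 0, ±1 vector of $V^*$ that arises as in (ii).*

*Proof of Claim 1:* Represent C by cycles $C_t$ as in Theorem 6. If two adjacent cycles contain two or three shared elements, replace both by their symmetric differences with the shared circuit. Each tree edge then carries at most one element of the cycles.

Partition each $C_t$ into circuits, and join two circuits when they share an element. Take a connected component that contains an element of C. It has at most one circuit at each tree node. Otherwise, a path between two circuits at the same node would give a closed walk in the tree with no repeated edge.

The component represents a nonempty cycle of M contained in C, and hence C itself. Sign its circuits in their spaces, working outward along the subtree so that the shared entries agree.

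*Claim 2: The support of every nonzero rational vector of $V^*$ contains a circuit of M.*

*Proof of Claim 2:* Represent the vector by a rational family $z^t$. On each shared three-element circuit, subtract a multiple of the all-ones vector from both sides so that one entry becomes zero. Scale the whole family to have relatively prime integer entries.

By (R2), the odd entries form cycles $C_t$. These agree on shared elements and are not all empty.

Suppose that none of them meets E. The tree edges whose shared sets meet these cycles form a nonempty forest. At a leaf t of this forest, $C_t$ is a nonempty cycle inside one shared set. But it is then a single element that is not a loop, or a proper subset of a circuit. Both are impossible. Hence the $C_t$ give a nonempty cycle of M inside the support of the vector.

Since $V^*$ is a rational subspace, the two claims show that it is regular and has matroid M. By (R3), it differs from the span of Λ only by sign changes on E. These can be found in polynomial time by comparing the fundamental circuits of one basis.

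Apply the same changes to the spaces $V_t$. Then (i) holds. Claim 1 gives (ii), because a circuit is determined up to sign by its support. ∎
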